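# A Short Analysis of the Single-Objective (1+1) EA for Single Source Shortest Paths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baswana, Biswas, Doerr, Friedrich, Kurur and Neumann [FOGA 2009] analyzed a (1+1) EA for the single source shortest path problem whose fitness is the sum of the path lengths, with a penalty for each vertex not connected to the source. For graphs with $n$ vertices and positive integer weights up to $w_{\max}$, they proved an expected optimization time of $\mathcal O(n^3(\log n+\log w_{\max}))$. We give a simpler, self-contained proof. It rests on one observation: the current path costs violate the triangle inequality on an edge by at most the fitness gained by trying that edge. The underlying lemma, together with an exponential potential, also gives a short proof that a run from a random initial solution on their worst case graph takes time $\Omega(n^3)$ with probability $1-e^{-\Omega(n)}$.

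**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

## 1. INTRODUCTION

The single source shortest path (SSSP) problem has served as a test case for the runtime analysis of evolutionary algorithms (EAs) since the work of Scharnow, Tinnefeld and Wegener [10]. They proved a bound of $\mathcal O(n^3)$ for a multi-objective (1+1) EA, later refined in [4], and left the single-objective version open. That version is harder to analyze because an accepted mutation may lengthen some paths while shortening others.

Baswana et al. [2] settled the question. Their main theorem bounds the expected optimization time by $\mathcal O(n^3(\log n+\log w_{\max}))$ for positive integer weights. Its proof has a combinatorial and a probabilistic part.

The combinatorial part [2, Lemma 1] shows that the gap to the optimal fitness shrinks in expectation. It fixes a shortest path tree, selects a vertex of large delay (excess cost), and classifies the edges on its path by the sign of a difference of delays. Two arguments by contradiction show that a positive edge starts at a vertex connected to the source and is absent from the current solution. The gain from inserting the edge is then computed from the delays. The probabilistic part divides the run into epochs and counts the successful ones.

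Doerr, Johannsen and Winzen [6] replaced the epochs by their multiplicative drift theorem and obtained the bound $6n^3(1+2\ln n+\ln w_{\max})$. Doerr and Goldberg [3] gave a direct proof of that drift theorem. Together these form the simplest earlier derivation we know of, and it imports the combinatorial part of [2] unchanged. A different, edge-based algorithm was analyzed in [5].

In this paper, we simplify the combinatorial part. We use a single inequality that holds on every edge, holds for feasible and infeasible solutions alike, and does not refer to an optimal solution. There is then no need for delays, a selected vertex, positive edges or the two claims about them. The resulting proof cites no drift theorem and has leading constant $e$ in place of $6$.

We keep three ideas from [2]: measuring progress by the gap, counting only iterations that change one predecessor, and summing along shortest paths. Our inequality is the classical optimality condition for distance labels with an error term. Bounding the gap by the violations of this condition is familiar from the network simplex method [1, 9]. The closing use of Markov's inequality follows [3].

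We also reprove the lower bound of [2]. The graph is theirs, as is the observation that correct edges beyond the correct initial path are easily lost. Their proof goes on to use joint probability estimates for these edges, stochastic domination, and Chernoff bounds for binary and geometric variables. We replace all of this by a one-step estimate for one potential function. Exponential potentials and sums of them are established tools [7, 8], but we have not seen the one used here before.

Section 2 defines the algorithm. Sections 3 and 4 prove the upper and the lower bound, and Section 5 concludes.

## 2. ALGORITHM

Let $G=(V,E)$ be a directed graph with $V=\{v_0,\dots,v_{n-1}\}$, $n\ge2$, and positive integer weights $w$ with maximum $w_{\max}$. Pairs that are not edges have weight $\infty$. As in [2], every vertex $v$ is reachable from the source $s=v_0$. We write $\delta(v)$ for its distance from $s$, and put $N=n-1$ and $P=n\,w_{\max}$.

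A *solution* $\mathbf u$ gives each vertex $v\neq s$ a predecessor $\mathbf u(v)\ne v$. The *chain* of $v$ is the sequence $v,\mathbf u(v),\mathbf u(\mathbf u(v)),\dots$, stopped on reaching $s$. Its *length* is the sum of $w(\mathbf u(z),z)$ over its vertices $z\neq s$, or $\infty$ if it never reaches $s$. The *cost* of $v$ and the *fitness* of $\mathbf u$ are

$$c(v)=\min\{P,\ \text{length of the chain of } v\},\qquad f(\mathbf u)=\sum_{v\ne s}c(v).$$

In particular $c(s)=0$. Every finite length is below $P$, so this is exactly the fitness function of [2], with penalty $P$. Since $c(v)\ge\delta(v)$, the *gap*

$$g(\mathbf u)=\sum_{v\neq s}\bigl(c(v)-\delta(v)\bigr)$$

is an integer between $0$ and $M:=n^2w_{\max}$. It vanishes exactly when $\mathbf u$ is a shortest path tree.

For $y\ne s$ and $x\ne y$, the *move* $(x,y)$ makes $x$ the predecessor of $y$. There are $N^2$ moves. The (1+1) EA starts from a uniformly random solution and repeats the following iteration.

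1. Draw $S$ from the Poisson distribution with mean $1$.
2. Apply $S+1$ independent, uniformly random moves to a copy of the current solution.
3. Replace the current solution by the copy unless this increases $f$.

Thus, for each move $(x,y)$,

$$\Pr[\text{the iteration consists of }(x,y)\text{ alone}]=\frac1{eN^2}.\tag{1}$$

Let $\mathbf u_t$ be the solution after $t$ iterations, and let $T$ be the first $t$ with $g(\mathbf u_t)=0$. The optimization time, counted in fitness evaluations, is $T+1$.

## 3. UPPER BOUND

The idea is that a solution is close to optimal if its costs nearly satisfy the triangle inequality, while any violation can be turned into progress by a single move. We begin with the second statement.

**LEMMA 1.** *If $r:=c(y)-c(x)-w(x,y)\ge0$, then the move $(x,y)$ decreases $f$ by at least $r$.*

*Proof.* We have $c(x)<c(y)\le P$. So the chain of $x$ has length $c(x)$, and it avoids $y$ because costs never increase along a chain. The move therefore gives $y$ a chain of length $c(x)+w(x,y)=c(y)-r$. Any other chain is either unchanged, or unchanged until it first meets $y$, from where it follows the new chain of $y$. Hence no cost increases. □

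**THEOREM 2.** *For positive integer weights and any initial solution,*

$$\mathbb E[T]\le eN^3\,(1+2\ln n+\ln w_{\max})+1 .$$

*In particular, the expected optimization time is $\mathcal O(n^3(\log n+\log w_{\max}))$.*

*Proof.* Fix the current solution $\mathbf u$. For each edge $(x,y)$ with $y\ne s$, let $\Delta(x,y)\ge 0$ be the decrease of $f$ in an iteration consisting of this move alone, which is zero if the move is rejected. Let $D$ be the sum of all these numbers. By Lemma 1, every such edge satisfies

$$c(y)\le c(x)+w(x,y)+\Delta(x,y).\tag{2}$$

Adding (2) along a shortest path from $s$ to any vertex $v$ gives $c(v)\le\delta(v)+D$. Hence $g(\mathbf u)\le ND$. No iteration increases the gap, so by (1) its expected decrease is at least

$$\frac{D}{eN^2}\ge\rho\, g(\mathbf u),\qquad\text{where }\rho=\frac1{eN^3}.$$

By Markov's inequality and induction on $t$,

$$\Pr[T>t]=\Pr[g(\mathbf u_t)\ge1]\le\mathbb E[g(\mathbf u_t)]\le M(1-\rho)^t.$$

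The right side is at most $1$ for $t_0=\lceil\rho^{-1}\ln M\rceil$. Therefore

$$\mathbb E[T]=\sum_{t\ge0}\Pr[T>t]\le t_0+\sum_{k\ge0}(1-\rho)^k\le\frac{1+\ln M}{\rho}+1.\qquad\square$$

The proof also covers edges of weight zero, provided $w_{\max}\ge1$. Inequality (2) needs Lemma 1 only for $r>0$, and then $c(x)<c(y)$ still holds.

## 4. LOWER BOUND

The graph $G_n$ of [2] is the complete directed graph with $w(v_{i-1},v_i)=2$ for $i\ge1$, with $w(s,v_i)=2i+1$ for $i\geq2$, and with weight $4n$ on all other edges. Every edge $(v_i,v_j)$ has weight at least $2(j-i)$, with equality only for $j=i+1$. So $(v_0,v_1,\dots,v_i)$, of length $2i$, is the unique shortest path to $v_i$.

**THEOREM 3.** *For $n\ge5$, the (1+1) EA on $G_n$ with a uniformly random initial solution satisfies*

$$\Pr\bigl[T\le N^3/60000\bigr]\le3e^{-N/120}.$$

Call an index $i\in\{1,\dots,N\}$ *correct* if $\mathbf u(v_i)=v_{i-1}$, and *wrong* otherwise. Let $W_j(\mathbf u)$ be the number of wrong indices in $\{1,\dots,j\}$, and define

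$$\varphi_j(\mathbf u)=e^{\,j/62-W_j(\mathbf u)},\qquad\Phi(\mathbf u)=\sum_{j=0}^N\varphi_j(\mathbf u).$$

One move can extend the correct initial path by many edges. The potential anticipates such jumps by giving credit to every prefix, discounted by its number of wrong indices.

**LEMMA 4.** *Let $n\ge5$, and let $\mathbf u'$ result from any solution $\mathbf u$ for $G_n$ by one iteration, including selection. Then*

$$\mathbb E[\Phi(\mathbf u')]\le(1+434/N^2)\,\Phi(\mathbf u).$$

*Proof.* Let $L$ be the largest $j\in\{0,\dots,N\}$ with $W_j(\mathbf u)=0$. The terms $\varphi_j$ with $j\le L$ cannot increase. Fix $j=L+k\le N$ with $k\ge1$, and write $W=W_j(\mathbf u)$.

There are $k-W$ correct indices $i$ with $L<i\le j$. Since $L+1$ is wrong, each of them has $i\ge2$ and $c(v_i)\ge2i+1=w(s,v_i)$. By Lemma 1, the move $(s,v_i)$ alone is accepted, and it makes $i$ wrong. Let $B$ be the event that the iteration consists of one such move alone. By (1), $\Pr[B]=(k-W)/(eN^2)$.

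Let $X$ count the moves in the iteration that have the form $(v_{i-1},v_i)$ with $i\le j$ wrong in $\mathbf u$. Whatever selection decides, $W_j$ falls by at most $X$. On $B$, we have $X=0$ and $W_j$ rises by one. Hence

$$\frac{\varphi_j(\mathbf u')}{\varphi_j(\mathbf u)}\le e^X-(1-1/e)\,\mathbf 1_B.\tag{3}$$

Each of the $S+1$ moves counts towards $X$ independently with probability $W/N^2$. With $q=(e-1)W/N^2\le1/2$, this gives

$$\mathbb E[e^X]=\mathbb E\bigl[(1+q)^{S+1}\bigr]=(1+q)e^q\le1+3q\le1+6W/N^2.$$

Here $(1+q)e^q\le 1+3q$ holds at $q=0$ and $q=1/2$, and in between by convexity.

Now take expectations in (3), using $(1-1/e)/e\ge1/5$ and then $z\le e^z$:

$$\frac{\mathbb E[\varphi_j(\mathbf u')]}{\varphi_j(\mathbf u)}-1\le\frac{6W-(k-W)/5}{N^2}=\frac{31}{5N^2}\Bigl(W-\frac k{31}\Bigr)\le\frac7{N^2}\,e^{W-k/31}.$$

Multiplying by $\varphi_j(\mathbf u)=\varphi_L(\mathbf u)\,e^{k/62-W}$ cancels $W$ and leaves

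$$\mathbb E[\varphi_j(\mathbf u')]-\varphi_j(\mathbf u)\le\frac7{N^2}\,\varphi_L(\mathbf u)\,e^{-k/62}.$$

Summing over $k$ proves the lemma, because $\sum_{k\ge1}e^{-k/62}\le62$ and $\varphi_L\le\Phi$. □

*Proof of Theorem 3.* Initially the indices are correct independently, each with probability $1/N\le1/4$. Thus

$$\mathbb E[\varphi_j(\mathbf u_0)]\le\Bigl(e^{1/62}\bigl(\tfrac14+\tfrac3{4e}\bigr)\Bigr)^j\le(2/3)^j,$$

and $\mathbb E[\Phi(\mathbf u_0)]\le3$. The unique optimum is never left and has $\Phi\ge\varphi_N=e^{N/62}$. By Markov's inequality and Lemma 4,

$$\Pr[T\le t]\le e^{-N/62}\,\mathbb E[\Phi(\mathbf u_t)]\le3\exp\Bigl(\frac{434\,t}{N^2}-\frac N{62}\Bigr).$$

For $t=\lfloor N^3/60000\rfloor$, the exponent is at most $-N/120$. □

## 5. CONCLUSION

Both runtime bounds of [2] follow from one fact about changing a single predecessor, followed in each case by a one-step estimate and Markov's inequality. In the upper bound, this fact turns violations of the triangle inequality into progress. In the lower bound, it shows that edges found too early can be lost again. The two bounds still differ by a factor of order $\log n+\log w_{\max}$, and our arguments do not decide whether this factor is necessary.

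## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[2] S. Baswana, S. Biswas, B. Doerr, T. Friedrich, P. P. Kurur, and F. Neumann. Computing single source shortest paths using single-objective fitness functions. In *Proc. of Foundations of Genetic Algorithms (FOGA '09)*, pages 59–66, 2009.

[3] B. Doerr and L. A. Goldberg. Adaptive drift analysis. *Algorithmica*, 65:224–250, 2013. arXiv:1108.0295.

[4] B. Doerr, E. Happ, and C. Klein. Tight analysis of the (1+1)-EA for the single source shortest path problem. *Evolutionary Computation*, 19(4):673–691, 2011.

[5] B. Doerr and D. Johannsen. Edge-based representation beats vertex-based representation in shortest path problems. In *Proc. of the Genetic and Evolutionary Computation Conference (GECCO '10)*, 2010.

[6] B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64:673–697, 2012. arXiv:1101.0776.

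[7] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

[8] F. Neumann, P. S. Oliveto, and C. Witt. Theoretical analysis of fitness-proportional selection: landscapes and efficiency. In *Proc. of the Genetic and Evolutionary Computation Conference (GECCO '09)*, 2009.

[9] J. B. Orlin. On the simplex algorithm for networks and generalized networks. *Mathematical Programming Study*, 24:166–178, 1985.

[10] J. Scharnow, K. Tinnefeld, and I. Wegener. The analysis of evolutionary algorithms on sorting and shortest paths problems. *Journal of Mathematical Modelling and Algorithms*, 3(4):349–366, 2004.
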